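# Sharp consistency thresholds for the entropic approximation of stochastic programs with second order dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Sun and Xu replace a second order dominance constraint by one entropic constraint with parameter $\gamma$ and discretize it with a sample of size $N$. Their convergence theorem assumes a Slater condition which cannot hold on the support of the benchmark. We consider feasible problems with bounded Lipschitz data, concave outcomes and a compact convex decision set. We replace the Slater condition by its average, a single scalar inequality, and show that this inequality is necessary for convergence of the feasible sets apart from a trivial case. Under it, we identify a constant $\kappa^*\in(0,\infty]$ with the following property. For $\gamma_N\to\infty$, the sampled feasible sets converge almost surely to the true one if $\limsup\gamma_N\sqrt{2\log\log N/N}<\kappa^*$, and almost surely fail to do so if the lower limit exceeds $\kappa^*$. For $\gamma_N\sim\kappa\sqrt N$ we find their limit in distribution. If, in addition, some feasible outcome has a larger essential infimum than the benchmark, we characterize all sequences $\gamma_N$ that give convergence in probability. We also obtain the exact worst-case entropic error, finite-sample bounds and convergence of stationary points.

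*2020 Mathematics Subject Classification.* 90C15, 90C31.

*Key words and phrases.* Second order dominance, entropic approximation, sample average approximation, relative entropy, law of the iterated logarithm.

## 1. Introduction

Second order dominance constraints, introduced into optimization by Dentcheva and Ruszczyński [5], require every risk averse decision maker to weakly prefer a random outcome to a benchmark. We study

$$\min_{x\in X}\ \varphi(x):=\mathbb E[f(x,\xi)]\quad\text{s.t.}\quad G(x,\xi)\succeq_2Y(\xi).\tag{1}$$

The following assumptions hold throughout. The set $X\subset\mathbb R^n$ is compact and convex, and (1) is feasible. The functions $f,G,Y$ are measurable in $\xi$ and bounded in absolute value by $M$ for $x\in X$. On a fixed open convex neighborhood of $X$, the functions $f(\cdot,\xi)$ and $G(\cdot,\xi)$ are $L$-Lipschitz and $G(\cdot,\xi)$ is concave.

Let $P_0$ be the law of $Y$ and $T$ its support. Put $a=\min T$, $b=\max T$, $\ell=b-a$ and

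$$H(x,t,\xi):=(t-G(x,\xi))_+-(t-Y(\xi))_+,\qquad h(x,t):=\mathbb E[H(x,t,\xi)].$$

The constraint in (1) is equivalent to $\theta(x):=\max_{t\in T}h(x,t)\le0$. Building on [11], Liu, Sun and Xu [9] approximate (1) by

$$\min_{x\in X}\ \varphi(x)\quad\text{s.t.}\quad e_\gamma(x):=\frac1\gamma\log\int_Te^{\gamma h(x,t)}P_0(dt)\le0.\tag{2}$$

Given an i.i.d. sample $\xi^1,\dots,\xi^N$, let $f^N,h^N$ be the sample averages of $f,H$, and let $P_0^N$ be the empirical law of the $Y(\xi^i)$. Their sample average approximation (SAA) is

$$\min_{x\in X}\ f^N(x)\quad\text{s.t.}\quad e^N_\gamma(x):=\frac1\gamma\log\int_Te^{\gamma h^N(x,t)}P_0^N(dt)\le0.\tag{3}$$

Theorem 4.1 of [9] asserts almost sure convergence of the optimal values and solutions of (3) as $N,\gamma\to\infty$, provided that $\theta(\bar x)<0$ for some $\bar x$. However,

$$\theta(x)\ge h(x,a)=\mathbb E[(a-G(x,\xi))_+]\ge0\qquad\text{for all }x,$$

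so this hypothesis is never satisfied. It cannot simply be deleted, since the conclusion fails for a two-asset portfolio problem (Example 1).

This obstruction is the familiar reason for modifying dominance constraints. The stability and limit theorems of Liu and Xu [10] and Dentcheva and Römisch [4] assume a Slater condition on a restricted index set. Hu, Homem-de-Mello and Mehrotra [6] add an explicit slack to the constraints, and Sun and Xu [17] complement their work with an analysis of stationary points. These results do not describe the joint limit in (3), where the only slack is the one created by $\gamma$.

We determine this joint limit for the unmodified constraint. Our main result, Theorem 4.4, assumes only that $\int h(\bar y,t)P_0(dt)<0$ for some $\bar y\in X$. It gives the threshold on $\gamma_N$ for almost sure convergence, with its exact constant when that is finite, and the limit law at the scale $\sqrt N$. Theorem 4.5 shows that the assumption is necessary apart from a trivial case. Theorem 4.6 treats arbitrary $\gamma_N\to\infty$ under an additional condition at the left endpoint.

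One ingredient is the bound $\theta-e_\gamma\le\gamma^{-1}\log(1+\gamma\ell/4)$. Bounds of order $\log\gamma/\gamma$ are known when the reference measure gives enough mass to small balls [7, 12, 18], and [9] imposes a tail condition. Ours holds for every bounded benchmark, including empirical ones, and is attained.

Section 2 proves this bound and dualizes the entropic constraint. Section 3 treats deterministic stability, Section 4 treats sampling, and Section 5 gives examples.

We use the following notation. The feasible sets of (1), (2), (3) are $\mathcal F,\mathcal F(\gamma),\mathcal F^N(\gamma)$. They are compact and convex, and the last two shrink as $\gamma$ grows. The optimal values are $v^*,v(\gamma),v^N(\gamma)$ and the solution sets are $X^*,X(\gamma),X^N(\gamma)$. We write $\mathbb D(A,B)=\sup_{x\in A}d(x,B)$, and $\mathbb H$ for the Hausdorff distance. Infima over the empty set are $+\infty$, so the empty set is isolated for $\mathbb H$. The set $\mathcal P(T)$ of probability measures on $T$ carries the weak topology. We abbreviate $\mu[w]=\int w\,d\mu$ and $g_x=g(x,\cdot)$. Note that $|H|\le2M$, and that $H$ is convex and $L$-Lipschitz in $x$ and $1$-Lipschitz in $t$.

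## 2. Reformulation

We begin with the error caused by replacing the maximum with an entropic mean. Put

$$\Delta_\gamma:=\frac1\gamma\log\Big(1+\frac{\gamma\ell}4\Big),$$

which decreases to zero as $\gamma\to\infty$.

**Proposition 1.** *Let $V$ be an integrable random variable and $k(t)=\mathbb E(t-V)_+-\mathbb E(t-Y)_+$. Then $\sup_{\mathbb R}k=\max_Tk$, and for every $\gamma>0$,*

$$0\le\max_Tk-\frac1\gamma\log P_0[e^{\gamma k}]\le\Delta_\gamma .$$

*For every $\gamma,\ell>0$, the upper bound is attained by some pair $(V,Y)$.*

**Proof.** The function $k$ is nondecreasing to the left of $a$, nonincreasing to the right of $b$, and convex on each gap of $T$. It therefore has a global maximizer $t^*\in T$ (compare [9, Proposition 1]). The lower bound and the case $\ell=0$ are trivial.

Let $p\in[0,1]$ be a subgradient of $t\mapsto\mathbb E(t-V)_+$ at $t^*$, and set

$$B(t)=\mathbb E(t-Y)_+-\mathbb E(t^*-Y)_+-p(t-t^*),\qquad w=e^{-\gamma B/2}.$$

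Then $k-k(t^*)\ge-B$ and $w(t^*)=1$. Since $B'(t)=\mathbb P(Y\le t)-p$ almost everywhere, integration by parts gives

$$P_0[w^2]=p\,w(a)^2+(1-p)\,w(b)^2+\frac4\gamma\int_a^bw'(t)^2dt .$$

Put $r=\min\{w(a),w(b)\}$ and $c=\gamma\ell/4$. By the Cauchy–Schwarz inequality, the last integral is at least $(1-r)^2/\ell$. Hence

$$P_0[e^{\gamma(k-k(t^*))}]\ge P_0[w^2]\ge r^2+\frac{(1-r)^2}c\ge\frac1{1+c},$$

which is the upper bound.

For equality, take $r=1/(1+c)$, $w(t)=1-(1-r)t/\ell$ and $V\equiv\ell$. Let $Y\in[0,\ell]$ have distribution function $r/(2w(t))$ on $[0,\ell)$. Then $k=(2/\gamma)\log w$ on $[0,\ell]$. With $t^*=0$ and $p=0$, every inequality in the last display is an equality. ∎

Let $\theta^N(x)=\max_Th^N_x$. Applying the proposition to the true and the empirical distributions, we obtain

$$\theta-\Delta_\gamma\le e_\gamma\le\theta,\qquad\theta^N-\Delta_\gamma\le e^N_\gamma\le\theta^N.\tag{4}$$

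Our replacement for the Slater condition is the *averaged Slater condition*:

$$\delta:=-P_0[h_{\bar y}]>0\quad\text{for some }\bar y\in X.\tag{AS}$$

The point $\bar y$ need not be feasible. By continuity, (AS) holds as soon as $h(x,t)<0$ for one $x\in\mathcal F$ and one $t\in T$. It forces $\ell>0$.

As in [5], each $\mu\in\mathcal P(T)$ defines a utility function $u_\mu(z)=-\int(t-z)_+\mu(dt)$. Set

$$\sigma(\mu):=\max_{y\in X}\big(-\mu[h_y]\big)\ge0,\qquad\mathcal A:=\{\mu\in\mathcal P(T):\sigma(\mu)=0\}.$$

Thus $\mu\in\mathcal A$ means that no decision beats the benchmark under the utility $u_\mu$. The function $\sigma$ is continuous, so $\mathcal A$ is compact. It contains the point mass at $a$. For $x\in\mathcal F$ and $\mu\in\mathcal A$ we have $\mu[h_x]=0$, and the standard deviation of $\mu[H(x,\cdot,\xi)]$ is

$$s(x,\mu):=\Big(\mathbb E\big[(u_\mu(G(x,\xi))-u_\mu(Y(\xi)))^2\big]\Big)^{1/2}.$$

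Let $K(\mu)=\mu[\log(d\mu/dP_0)]$ be the relative entropy, with $K(\mu)=\infty$ unless $\mu\ll P_0$. It is convex and lower semicontinuous, and vanishes only at $P_0$. Define $I:=\min_{\mathcal A}K$ and

$$\kappa^*:=\inf\Big\{\frac{K(\mu)}{s(x,\mu)}:\ x\in\mathcal F,\ \mu\in\mathcal A,\ s(x,\mu)>0\Big\}.\tag{5}$$

Condition (AS) says that $P_0\notin\mathcal A$. It is therefore equivalent to $I>0$, and it implies $\kappa^*\ge I/(2M)>0$. Finally, for $w\in C(T)$ put

$$\Psi(w):=\sup_{\mu\in\mathcal A}\{\mu[w]-K(\mu)\}\le\|w\|_\infty-I.$$

If $I=\infty$, then $\Psi\equiv-\infty$. Otherwise $\Psi$ is finite, convex and $1$-Lipschitz.

**Lemma 2.1.** *Let $T'\subseteq T$ be closed with $P_0(T')>0$. For $w\in C(T)$ and $\tau\ge0$,*

$$\min_{y\in X}\log\int_{T'}e^{w+\tau h_y}dP_0=\max_{\mu\in\mathcal P(T')}\{\mu[w]-K(\mu)-\tau\sigma(\mu)\}.$$

*For $T'=T$, this quantity decreases to $\Psi(w)$ as $\tau\to\infty$.*

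**Proof.** The Gibbs variational formula [2] states that

$$\log\int_{T'}e^{g}dP_0=\max_{\mu\in\mathcal P(T')}\{\mu[g]-K(\mu)\},\qquad g\in C(T).\tag{6}$$

On the set where $K$ is finite, $\mu[w+\tau h_y]-K(\mu)$ is convex and continuous in $y$, and concave and upper semicontinuous in $\mu$. Since $X$ is compact and convex, Sion's minimax theorem [16] gives the identity. The maximum is attained by compactness.

For $T'=T$, the right side is nonincreasing in $\tau$ and at least $\Psi(w)$. Suppose that it stays above a real number $c$. Its maximizers then satisfy $\tau\sigma(\mu_\tau)\le\|w\|_\infty-c$. Any cluster point $\mu$ thus lies in $\mathcal A$ and satisfies $\mu[w]-K(\mu)\ge c$. Hence $\Psi(w)\ge c$. ∎

## 3. Stability analysis

### 3.1. Optimal value and optimal solutions

Let $\omega(r)=\mathbb D(\{x\in X:\theta(x)\le r\},\mathcal F)$. By compactness, $\omega(r)\to0$ as $r\downarrow0$. For explicit rates we sometimes assume the exact penalty property

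$$v^*\le\varphi(x)+\rho\,\theta(x)\quad\text{for some }\rho\ge0\text{ and all }x\in X.\tag{EP}$$

It holds, for instance, if $\varphi$ is convex and $\min\{\varphi(x):x\in X,\ \theta(x)\le0\}$ has a KKT pair.

**Theorem 3.1.** *We have $\mathbb H(\mathcal F(\gamma),\mathcal F)\le\omega(\Delta_\gamma)$, $0\le v^*-v(\gamma)\le L\omega(\Delta_\gamma)$ and $\limsup_{\gamma\to\infty}X(\gamma)\subseteq X^*$. Under (EP), $v^*-v(\gamma)\le\rho\Delta_\gamma$.*

**Proof.** By (4), $\mathcal F\subseteq\mathcal F(\gamma)\subseteq\{\theta\le\Delta_\gamma\}$. All assertions follow from these inclusions and the Lipschitz continuity of $\varphi$. ∎

The next result shows which feasible points survive a perturbation of $h$ of size $1/\gamma$.

**Proposition 2.** *Let $\gamma_k\to\infty$, $g^k\to g$ in $C(X\times T)$, and $Q_k\to P_0$ in $\mathcal P(T)$. Put*

$$\mathcal F_k=\{y\in X:Q_k[\exp(\gamma_kh_y+g^k_y)]\le1\}.$$

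*If $x\in\mathcal F$ and $\Psi(g_x)<0$, then $d(x,\mathcal F_k)\to0$.*

**Proof.** Lemma 2.1 provides $\tau>0$ and $y\in X$ with $P_0[\exp(g_x+\tau h_y)]<1$. For large $k$, the point $x_k=x+(\tau/\gamma_k)(y-x)$ belongs to $X$. By convexity and $h_x\le0$,

$$\gamma_kh_{x_k}+g^k_{x_k}\le\tau h_y+g_x+o(1)$$

uniformly on $T$. Weak convergence of $Q_k$ now gives $x_k\in\mathcal F_k$ for large $k$. ∎

### 3.2. Stationary points

Since $\theta\ge0$, no Slater point is available to bound the multipliers. We therefore also consider stationarity in terms of the normal cone $\mathcal N_{\mathcal F}$. The following is the usual convexity argument behind graphical convergence of subdifferentials [14].

**Proposition 3.** *Let $c_k$ be finite convex functions near $X$ that converge to $\theta$ uniformly on $X$. Suppose that $x_k\in X$, $(x_k,\zeta_k)\to(x^*,\zeta)$ and*

$$0\in\zeta_k+\rho_k\partial c_k(x_k)+\mathcal N_X(x_k),\qquad0\le\rho_k\perp-c_k(x_k)\ge0.\tag{7}$$

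*Then $\theta(x^*)=0$. If $\mathcal F\subseteq\liminf_k\{x\in X:c_k(x)\le0\}$, then $-\zeta\in\mathcal N_{\mathcal F}(x^*)$. If $\rho_k\to\rho^*<\infty$, then $0\in\zeta+\rho^*\partial\theta(x^*)+\mathcal N_X(x^*)$.*

**Proof.** Uniform convergence gives $\theta(x^*)\le0$, hence $\theta(x^*)=0$. By (7),

$$\zeta_k^T(y-x_k)+\rho_kc_k(y)\ge0\qquad\text{for all }y\in X.$$

In the first case, given $y\in\mathcal F$, insert points $y_k\to y$ with $c_k(y_k)\le0$ to obtain $\zeta^T(y-x^*)\ge0$. In the second case, the limit of the inequality shows that $x^*$ minimizes $\zeta^Ty+\rho^*\theta(y)$ over $X$. ∎

With $c_k=e_{\gamma_k}$ and Clarke subgradients $\zeta_k\in\partial\varphi(x_k)$, this gives [9, Theorem 3.3] without its assumptions on the active index set.

## 4. Sample average approximation method

A *schedule* is a deterministic sequence $\gamma_N\to\infty$. We call it *strongly consistent* if $\mathbb H(\mathcal F^N(\gamma_N),\mathcal F)\to0$ with probability one (w.p.1), and *weakly consistent* if this holds in probability.

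We use two classical facts about bounded random functions that are uniformly Lipschitz on a compact subset of a Euclidean space; see [8, Chapters 8, 10 and 14].

* **Central limit theorem.** The sequence $\sqrt N(h^N-h)$ converges in distribution in $C(X\times T)$ to a centered Gaussian process $\mathbb G$ with the covariance of $H$.
* **Compact law of the iterated logarithm.** Put $\beta_N=\sqrt{2\log\log N/N}$. W.p.1, the sequence $(h^N-h)/\beta_N$ is relatively compact in $C(X\times T)$, with cluster set $\{\mathbb E[(H-h)Z]:\mathbb EZ^2\le1\}$.

The same facts apply to $f^N$. Thus $\varepsilon_N:=\max\{\|h^N-h\|_\infty,\|f^N-\varphi\|_\infty\}$ tends to zero w.p.1 and is $O_P(N^{-1/2})$. By (4),

$$\theta(x)\le\Delta_\gamma+\varepsilon_N\qquad\text{for all }x\in\mathcal F^N(\gamma).\tag{8}$$

We first check that consistency is exactly the conclusion of [9, Theorem 4.1(ii)], required for all objectives.

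**Lemma 4.1.** *The following are equivalent, with all limits taken w.p.1 or all taken in probability:*

(a) *$\mathbb H(\mathcal F^N(\gamma_N),\mathcal F)\to0$;*

(b) *for every objective satisfying the standing assumptions with some constants $L,M$, we have $v^N(\gamma_N)\to v^*$ and $\mathbb D(X^N(\gamma_N),X^*)\to0$;*

(c) *$d(x,\mathcal F^N(\gamma_N))\to0$ for every $x\in\mathcal F$.*

**Proof.** Under (a), $|v^N(\gamma_N)-v^*|\le L\,\mathbb H(\mathcal F^N(\gamma_N),\mathcal F)+\varepsilon_N\to0$. On $X^N(\gamma_N)$ we then have $\theta\le o(1)$ and $\varphi\le v^*+o(1)$, so compactness gives (b). Taking $f(y,\xi)=\|y-x\|$ in (b) gives (c). Finally, (c) applied to finite nets of $\mathcal F$ gives $\mathbb D(\mathcal F,\mathcal F^N(\gamma_N))\to0$, and (8) controls the opposite deviation. ∎

### 4.1. Finite-sample bounds

The next proof applies Robinson's convex combination argument [13] to the averaged constraint.

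**Theorem 4.2.** *Assume (AS). There are $c,C>0$, depending only on $L,M,\delta$ and $\operatorname{diam}X$, with the following property. Let $z>0$ and $r=\sqrt{(n+z)/N}$. With probability at least $1-3e^{-z}$, simultaneously for all $1\le\gamma\le c/r$:*

(i) *$\mathbb D(\mathcal F,\mathcal F^N(\gamma))\le Cr$ and $v^N(\gamma)\le v^*+Cr$;*

(ii) *every $x\in X^N(\gamma)$ satisfies $\varphi(x)\le v^*+Cr$ and $\sup_{t\in\mathbb R}h(x,t)\le\Delta_\gamma+Cr$;*

(iii) *under (EP), $|v^N(\gamma)-v^*|\le\rho\Delta_\gamma+(1+\rho)Cr$.*

**Proof.** The classes $\{H(x,t,\cdot)\}$ and $\{f(x,\cdot)\}$ are bounded, and their uniform covering numbers at scale $u$ are at most $(1+C_1/u)^{n+1}$. Dudley's entropy bound and the bounded differences inequality [2] therefore give, with probability at least $1-3e^{-z}$,

$$\varepsilon_N\le\varepsilon:=C_0r,\qquad P_0^N[h_{\bar y}]\le-\delta+\varepsilon .$$

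Here $C_0$ and $C_1$ depend only on $L,M,\operatorname{diam}X$. Since $\ell\le2M$, we can choose $c$ so that $1\le\gamma\le c/r$ implies $\varepsilon\le\delta/4$ and $\gamma\varepsilon\le\delta^2/(2\ell^2)$.

For $x\in\mathcal F$, put $\lambda=4\varepsilon/\delta\le1$ and $x'=(1-\lambda)x+\lambda\bar y$. Then $h^N_{x'}\le\lambda h_{\bar y}+\varepsilon$. The oscillation of $h_{\bar y}$ on $T$ is at most $\ell$, so Hoeffding's lemma yields

$$e^N_\gamma(x')\le\varepsilon-\frac{\lambda\delta}2+\frac{\gamma\lambda^2\ell^2}8=-\varepsilon+\frac{2\gamma\varepsilon^2\ell^2}{\delta^2}\le0.$$

Since $\|x'-x\|\le\lambda\operatorname{diam}X$, this proves (i). Part (ii) follows from (i), (8) and Proposition 1. Applying (EP) at a point of $X^N(\gamma)$ gives (iii). ∎

Under (AS) and (EP), the choice $\gamma=c/r$ gives an error of order $\log N/\sqrt N$ at each fixed confidence level. Example 3 shows that no schedule improves this order in general. The logarithm is a cost of the entropic formulation: relaxing each sampled inequality by an explicit slack $C_0r$, in the spirit of [6], avoids it.

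### 4.2. The consistency threshold

To prove that feasible points are lost, we need a sampled version of (6). This is not immediate, because a measure with finite entropy relative to $P_0$ may be singular with respect to $P_0^N$.

**Lemma 4.3.** *On a possibly enlarged probability space, there are random variables $\eta_N\in[0,\infty]$ tending to zero w.p.1 such that, for all $\gamma>0$, $y\in\mathcal F^N(\gamma)$ and $\mu\in\mathcal P(T)$,*

$$\mu[h^N_y-h_y]\le\sigma(\mu)+\frac{K(\mu)+\eta_N}\gamma+\Delta_{N^{2/3}}.\tag{9}$$

*The last term is $o(N^{-1/2})$.*

**Proof.** As $-\mu[h_y]\le\sigma(\mu)$, it suffices to bound $\mu[h_y^N]$. If $\gamma>N^{2/3}$, then (4) gives $\mu[h^N_y]\le\Delta_{N^{2/3}}$.

Suppose $\gamma\le N^{2/3}$ and put $w=\exp(\gamma h^N_y/2)$ on $\mathbb R$, so that $P_0^N[w^2]\le1$. The derivative of $h_y^N$ is the difference of the empirical distribution functions of $G(y,\xi)$ and $Y$. Integration by parts gives

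$$\frac4\gamma\int_{\mathbb R}w'(t)^2dt=P_0^N[w^2]-\frac1N\sum_{i=1}^Nw(G(y,\xi^i))^2\le1.\tag{10}$$

Let $q$ be the quantile function of $P_0$, with $q(0)=a$. After enlarging the space, we may write $Y(\xi^i)=q(U_i)$ with i.i.d. uniform $U_i$. Set $m=\lceil N^{3/4}\rceil$ and

$$\pi_N=\frac mN\min_{1\le j\le m}\#\Big\{i\le N:\ \frac{j-1}m<U_i\le\frac jm\Big\}\le1 .$$

Chernoff's bound gives $\mathbb P(\pi_N<1-u)\le m\exp(-u^2N/(2m))$ for $0<u<1$. By the Borel–Cantelli lemma, $\pi_N\to1$ w.p.1.

Let $w_j$ and $o_j$ be the minimum and the oscillation of $w$ on $[q((j-1)/m),q(j/m)]$. These intervals have disjoint interiors, so (10) and the Cauchy–Schwarz inequality give $\sum_jo_j^2\le\ell\gamma/4$. Also $(\pi_N/m)\sum_jw_j^2\le P_0^N[w^2]\le1$. Consequently

$$P_0[w^2]^{1/2}\le\Big(\frac1m\sum_j(w_j+o_j)^2\Big)^{1/2}\le\pi_N^{-1/2}+\Big(\frac{\ell N^{2/3}}{4m}\Big)^{1/2}=:e^{\eta_N/2}.$$

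Then $\eta_N\to0$ w.p.1, and (6) gives $\gamma\mu[h^N_y]\le K(\mu)+\eta_N$. ∎

We can now prove the main result.

**Theorem 4.4.** *Assume (AS), let $\kappa^*\in(0,\infty]$ be given by (5), and let $\gamma_N$ be a schedule.*

(i) *If $\limsup_N\gamma_N\beta_N<\kappa^*$, the schedule is strongly consistent. If $\liminf_N\gamma_N\beta_N>\kappa^*$, there is $x\in\mathcal F$ such that $\limsup_Nd(x,\mathcal F^N(\gamma_N))>0$ w.p.1.*

(ii) *If $\gamma_N/\sqrt N\to\kappa\in[0,\infty)$, then $\mathcal F^N(\gamma_N)$ converges in distribution, for the Hausdorff distance, to the possibly empty random set*

$$\mathcal F_\kappa=\{x\in\mathcal F:\ \kappa\,\mu[\mathbb G_x]\le K(\mu)\ \text{ for all }\mu\in\mathcal A\}.$$

*Moreover, $v^N(\gamma_N)$ converges in distribution to $\inf_{\mathcal F_\kappa}\varphi$.*

(iii) *If $\kappa^*<\infty$, the schedule is weakly consistent if and only if $\gamma_N=o(\sqrt N)$. If $\kappa^*=\infty$, it is weakly consistent whenever $\gamma_N=O(\sqrt N)$.*

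**Proof.** *Part (i).* Work on the event of probability one on which the compact law of the iterated logarithm holds and $P_0^N\to P_0$.

Suppose $\limsup\gamma_N\beta_N<\kappa^*$. Every subsequence has a further subsequence along which $\gamma_N\beta_N\to\kappa<\kappa^*$ and $(h^N-h)/\beta_N\to g$. For $x\in\mathcal F$ and $\mu\in\mathcal A$ with $K(\mu)<\infty$, the description of the cluster set gives

$$\mu[g_x]\le s(x,\mu)\le K(\mu)/\kappa^*.$$

Thus $\Psi(\kappa g_x)\le-(1-\kappa/\kappa^*)I<0$. Apply Proposition 2 with $g^N=\gamma_N(h^N-h)\to\kappa g$ and $Q_N=P_0^N$. It gives $d(x,\mathcal F^N(\gamma_N))\to0$ along the subsequence, and hence along the whole sequence. Lemma 4.1 yields strong consistency.

Conversely, choose $x\in\mathcal F$, $\mu\in\mathcal A$ and $\kappa$ with

$$K(\mu)/s(x,\mu)<\kappa<\liminf\gamma_N\beta_N .$$

The cluster set contains a function $g$ with $\mu[g_x]=s(x,\mu)$. Suppose that points $x_N\in\mathcal F^N(\gamma_N)$ converge to $x$. Put $y=x_N$ in (9), divide by $\beta_N$, and pass to the limit along a subsequence on which $(h^N-h)/\beta_N\to g$. We obtain $s(x,\mu)\le K(\mu)/\kappa$, a contradiction.

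*Part (ii).* Let $g^N=\gamma_N(h^N-h)$. The tuples $(g^N,P_0^N,\eta_N,f^N)$ converge in distribution to $(g,P_0,0,\varphi)$, where $g=\kappa\mathbb G$. The set $\mathcal F^N(\gamma_N)$ and the inequalities (8) and (9) depend on the sample only through this tuple. By Skorokhod's representation theorem, we may therefore assume almost sure convergence. Proposition 2, (8) and (9) then give

$$\{x\in\mathcal F:\Psi(g_x)<0\}\subseteq\liminf_N\mathcal F^N(\gamma_N)\subseteq\limsup_N\mathcal F^N(\gamma_N)\subseteq\{x\in\mathcal F:\Psi(g_x)\le0\}.\tag{11}$$

The last set is $\mathcal F_\kappa$. If $I=\infty$, the first and last sets both equal $\mathcal F$, and we are done. Assume $I<\infty$ and put $W(g)=\min_{x\in\mathcal F}\Psi(g_x)$.

For $\mu\in\mathcal A$ and $x\in\mathcal F$ we have $\mu[g^N_x]=\gamma_N\mu[h_x^N]$, which is convex in $x$. Taking the limit and then the supremum over $\mu$, we see that $x\mapsto\Psi(g_x)$ is convex on $\mathcal F$.

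If $W(g)<0$, the last set in (11) is therefore the closure of the first. Since $X$ is compact, $\mathcal F^N(\gamma_N)\to\mathcal F_\kappa$ in Hausdorff distance. If $W(g)>0$, then $\mathcal F_\kappa$ is empty, and so is $\mathcal F^N(\gamma_N)$ for large $N$. In both cases the optimal values converge.

It remains to show that $\mathbb P(W(\kappa\mathbb G)=0)=0$. We use two facts about a centered Gaussian element of a separable Banach space [1]. Its support is the closure of its Cameron–Martin space. For each nonzero $d$ in that space, it can be written as $Z'+Zd$, where $Z$ is a nondegenerate normal variable independent of $Z'$.

By the first fact, countably many balls $\{g:\|g+d_j\|_\infty<I\}$, with $d_j$ in the Cameron–Martin space, cover the support of $\kappa\mathbb G$. Let $S_j$ be the part of the $j$th ball on which $W=0$. For $g\in S_j$ and $0<c\le1$, convexity of $\Psi$ gives

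$$W(g+cd_j)=W\big((1-c)g+c(g+d_j)\big)\le c\,(\|g+d_j\|_\infty-I)<0.$$

Hence $S_j$ is empty if $d_j=0$. Otherwise $S_j$ meets each line parallel to $d_j$ in at most countably many points. The second fact and Fubini's theorem show that every $S_j$ has probability zero.

*Part (iii).* Clearly $\mathcal F_0=\mathcal F$, so $\gamma_N=o(\sqrt N)$ is sufficient.

Suppose $\kappa^*=\infty$. Then $s(x,\mu)=0$ whenever $x\in\mathcal F$, $\mu\in\mathcal A$ and $K(\mu)<\infty$. By separability and continuity, $\mu[\mathbb G_x]=0$ w.p.1 simultaneously for all such pairs. Thus $\mathcal F_\kappa=\mathcal F$ for every $\kappa$. Applying (ii) along subsequences proves the claim for $\gamma_N=O(\sqrt N)$.

Finally, suppose $\kappa^*<\infty$ and $\gamma_N\ge\kappa\sqrt N$ along a subsequence, where $\kappa>0$. Choose $x\in\mathcal F$ and $\mu\in\mathcal A$ with $K(\mu)<\infty$ and $s(x,\mu)>0$. Then

$$\mathbb P(x\notin\mathcal F_\kappa)\ge\mathbb P\big(\kappa\mu[\mathbb G_x]>K(\mu)\big)>0.$$

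Since $\mathcal F^N(\gamma_N)\subseteq\mathcal F^N(\kappa\sqrt N)$ along the subsequence, (ii) excludes weak consistency. ∎

The next theorem shows that (AS) can be dropped only when all feasible outcomes, truncated at $b$, coincide with the benchmark.

**Theorem 4.5.** *Suppose that (AS) fails. If $\min\{G(x,\xi),b\}=Y(\xi)$ almost surely for every $x\in\mathcal F$, then every schedule is strongly consistent. Otherwise no schedule is weakly consistent.*

**Proof.** In the first case, separability and continuity show that $H(\cdot,\cdot,\xi)$ vanishes on $\mathcal F\times T$ almost surely. Hence $\mathcal F\subseteq\mathcal F^N(\gamma)$ for all $N$ and $\gamma$ w.p.1.

In the second case, take $x\in\mathcal F$ for which the identity fails. Since $P_0\in\mathcal A$, we have $P_0[h_x]=0$, and hence $h_x=0$ on $T$. The function $u_{P_0}$ is strictly increasing on $(-\infty,b]$ and constant afterwards, so $s(x,P_0)>0$.

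Under weak consistency, the projections $x_N$ of $x$ onto $\mathcal F^N(\gamma_N)$ exist with probability tending to one, and converge to $x$ in probability. Jensen's inequality and $P_0[h_{x_N}]\ge0$ give

$$0\ge\sqrt NP_0^N[h^N_{x_N}]\ge\sqrt N(P_0^N-P_0)[h_{x_N}]+P_0^N\big[\sqrt N(h^N_{x_N}-h_{x_N})\big].$$

The process $y\mapsto\sqrt N(P_0^N-P_0)[h_y]$ is tight in $C(X)$ by the central limit theorem, and it vanishes at $x$. The first term on the right is therefore $o_P(1)$. The second converges in distribution to a centered normal variable with variance $s(x,P_0)^2>0$. This is a contradiction. ∎

When $\kappa^*=\infty$, schedules faster than $\sqrt N$ may be consistent. They can all be identified if some feasible decision improves on the worst benchmark outcome.

**Theorem 4.6.** *Assume (AS), and suppose that $\operatorname{ess\,inf}G(\bar x,\xi)>a$ for some $\bar x\in\mathcal F$. Fix $a'$ with $a<a'<\min\{b,\operatorname{ess\,inf}G(\bar x,\xi)\}$. Put $T'=T\cap[a',b]$ and*

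$$J(\gamma):=-\log\min_{y\in X}\int_{T'}e^{\gamma h(y,t)}P_0(dt).$$

*A schedule is weakly consistent if and only if $\sqrt N\,J(\gamma_N)/\gamma_N\to\infty$.*

**Proof.** We have $0<P_0(T')<1$. By Lemma 2.1,

$$J(\gamma)=\min_{\mu\in\mathcal P(T')}\{K(\mu)+\gamma\sigma(\mu)\}.\tag{12}$$

Thus $J$ is nondecreasing, $J(0)>0$, and $J(\nu\gamma)\ge\nu J(\gamma)$ for $0\le\nu\le1$.

*Sufficiency.* If $J$ is bounded, then $\gamma_N=o(\sqrt N)$ and Theorem 4.4 applies. Assume therefore that $J(\gamma_N)\to\infty$.

Fix $x\in\mathcal F$ and $\lambda\in(0,1)$. Put $x'=(1-\lambda)x+\lambda\bar x$ and $\alpha=\lambda(a'-a)/2$. Feasibility gives $G(x,\xi)\ge a$ almost surely, so $G(x',\xi)\ge a+2\alpha$. For $t\in[a+\alpha,a']$,

$$h(x',t)\le\lambda h(\bar x,t)\le-\lambda\,\mathbb E(a+\alpha-Y)_+<0.$$

For $\nu\in(0,1)$, let $y_N$ attain the minimum defining $J(\nu\gamma_N)$, and put $z_N=(1-\nu)x'+\nu y_N$. These points are deterministic. If $\nu$ is small enough, independently of $N$, then $G(z_N,\xi)\ge a+\alpha$ almost surely, and $h_{z_N}$ is bounded above by a negative constant on $[a+\alpha,a']$. Hence $h^N_{z_N}\le0$ on $T\setminus T'$ with probability tending to one.

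On $T'$ we use $h^N_{z_N}\le\nu h_{y_N}+\varepsilon_N$. Markov's inequality gives

$$\int_{T'}e^{\gamma_Nh^N_{z_N}}dP_0^N\le e^{\gamma_N\varepsilon_N}\,O_P\big(e^{-\nu J(\gamma_N)}\big)=o_P(1),$$

because $\gamma_N\varepsilon_N=o_P(J(\gamma_N))$. Since $P_0^N(T\setminus T')\to1-P_0(T')<1$, we have $z_N\in\mathcal F^N(\gamma_N)$ with probability tending to one. Moreover, $\|z_N-x\|\le(\lambda+\nu)\operatorname{diam}X$, which can be made arbitrarily small. Lemma 4.1 gives weak consistency.

*Necessity.* Suppose $J(\gamma_N)/\gamma_N\le C/\sqrt N$ along a subsequence. Since $J\ge J(0)>0$, we have $\sqrt N/\gamma_N=O(1)$ along it. Let $\mu_N$ attain (12) for $\gamma=\gamma_N$. Then $\sigma(\mu_N)\to0$, so along a further subsequence $\mu_N\to\mu\in\mathcal A\cap\mathcal P(T')$.

The nondecreasing function $u_\mu$ is strictly increasing on $(-\infty,a']$. Thus $u_\mu(G(\bar x,\xi))>u_\mu(Y)$ on the event $\{Y<a'\}$, which has positive probability. Hence $s(\bar x,\mu)>0$.

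If the schedule were weakly consistent, the projections $x_N$ of $\bar x$ onto $\mathcal F^N(\gamma_N)$ would converge to $\bar x$ in probability. By (9),

$$\sqrt N\,\mu_N[h^N_{x_N}-h_{x_N}]\le C+o_P(1).$$

The left side converges in distribution to the nondegenerate normal variable $\mu[\mathbb G_{\bar x}]$, a contradiction. ∎

We do not decide the equality case in Theorem 4.4(i). Nor do we decide weak consistency for unbounded $\gamma_N/\sqrt N$ when $\kappa^*=\infty$ and the endpoint hypothesis of Theorem 4.6 fails.

### 4.3. Stationary points

A KKT pair $(x^N,\rho^N)$ of (3) with $\gamma=\gamma_N$ is a solution of (7) with $c_N=e^N_{\gamma_N}$ and some Clarke subgradient $\zeta_N\in\partial f^N(x^N)$. Theorem 4.2 of [9] concerns fixed $\gamma$ and convergent multipliers. The next result lets $\gamma$ grow, and its first part allows unbounded multipliers.

**Theorem 4.7.** *Let $\gamma_N$ be a schedule. W.p.1, whenever KKT pairs of (3) satisfy $x^N\to x^*$ along a subsequence, we have $x^*\in\mathcal F$ and the following hold.*

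(i) *If the schedule is strongly consistent, then $0\in\mathbb E[\partial_xf(x^*,\xi)]+\mathcal N_{\mathcal F}(x^*)$.*

(ii) *If $\rho^N\to\rho^*<\infty$ along the subsequence, then $0\in\mathbb E[\partial_xf(x^*,\xi)]+\rho^*\partial\theta(x^*)+\mathcal N_X(x^*)$.*

*The expectation is the Aumann integral. It equals $\partial\varphi(x^*)$ if $f(\cdot,\xi)$ is Clarke regular.*

**Proof.** By (4), $e^N_{\gamma_N}\to\theta$ uniformly w.p.1. The vectors $\zeta_N$ are bounded. By Proposition 3, it suffices to show that each of their cluster points $\zeta$ along the subsequence belongs to $\mathbb E[\partial_xf(x^*,\xi)]$. This is a form of the law of large numbers in [15], and we include the argument.

Let $U$ be an open ball with rational center and radius inside the Lipschitz neighborhood of $X$, and let $d$ be a rational vector. Put $q_{U,d}(\xi)=\sup_{x\in U}f^\circ(x,\xi;d)$, where $f^\circ$ is the Clarke directional derivative. This function is bounded, and it is measurable as a countable supremum of difference quotients. W.p.1 the strong law holds for all these functions at once. Hence $\zeta^Td\le\mathbb E[q_{U,d}]$ whenever $x^*\in U$.

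Shrink $U$ to $x^*$. Upper semicontinuity and dominated convergence give $\zeta^Td\le\mathbb E[f^\circ(x^*,\xi;d)]$. The right side is the support function of the compact convex set $\mathbb E[\partial_xf(x^*,\xi)]$, which therefore contains $\zeta$. The last assertion is [3, Theorem 2.7.2]. ∎

## 5. Examples

In all three examples $f(x,\xi)=x$.

**Example 1 (an explicit threshold).** Let $Y$ be uniform on $\{-1,0,1\}$, let $G(x,\xi)=xY$, and let $X=[0,1]$. This is a portfolio of cash and the benchmark asset. We have $h(x,\pm1)=0$ and $h(x,0)=(x-1)/3$. Hence $\mathcal F=X$, $v^*=0$, (AS) holds, and $\mathcal A=\mathcal P(\{-1,1\})$. If $\mu\in\mathcal A$ has mass $p$ at $1$, then

$$K(\mu)=\log3+p\log p+(1-p)\log(1-p),\qquad s(x,\mu)=p(1-x)\sqrt{2/3}.$$

The ratio is smallest at $x=0$ and $p=2/3$, so $\kappa^*=\sqrt{3/2}\,\log2$. For $\gamma_N\sim\kappa\sqrt N$ with $\kappa>0$, Theorem 4.4 shows that $v^N(\gamma_N)$ converges in distribution to

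$$\Big(1-\frac{\kappa^*}{\kappa Z}\Big)\mathbf 1\{\kappa Z>\kappa^*\},\qquad Z\text{ standard normal}.$$

In particular, the unrestricted joint limit in [9, Theorem 4.1(ii)] fails for this problem.

**Example 2 (a logarithmic gain).** Take instead $Y$ uniform on $[-1,1]$. By Jensen's inequality, $h(x,t)\ge h(0,t)=-(1-|t|)^2/4$ on $T$. Theorem 4.6 applies with $\bar x=0$ and $a'=-1/2$, and $J(\gamma)=\frac12\log\gamma+O(1)$. A schedule is therefore weakly consistent if and only if $\gamma_N=o(\sqrt N\log N)$.

**Example 3 (the rate $\log N/\sqrt N$ is sharp).** Let $\xi=(B,U)$, where $B$ is uniform on $\{0,1\}$ and $U$ is independent of $B$ and uniform on $[0,1]$. Put

$$Y=B+U,\qquad G(x,\xi)=(1-B)(1-U)+Bx,\qquad X=[1,2].$$

Then $h(x,t)=0$ for $t\in[0,1]$, and $h(x,t)=\frac12(t-x)_+-\frac14(t-1)^2$ for $t\in[1,2]$. It follows that $\mathcal F=[3/2,2]$ and $\mathcal A=\mathcal P([0,1])$. Condition (AS) holds with $\bar y=2$, and (EP) holds with $\rho=2$. We claim that every schedule satisfies

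$$\liminf_{N\to\infty}\ \mathbb P\Big(|v^N(\gamma_N)-v^*|\ge\frac{\log N}{4\sqrt N}\Big)>0.\tag{13}$$

For $t\le1$, neither $H$ nor $\mathbb G$ depends on $x$. The uniform law $\mu$ on $[0,1]$ has $K(\mu)=\log2$ and $\mu[H(x,\cdot,\xi)]=(1-B)(U-\frac12)$. By Theorem 4.4(ii), the probability that $\mathcal F^N(\sqrt N)$ is empty has a positive limit. By monotonicity in $\gamma$, this settles the indices with $\gamma_N\ge\sqrt N$.

For the remaining indices, put $\gamma=\sqrt N$ and $x_N=\frac32-\frac{\log\gamma}{2\gamma}$. On $[1,2]$,

$$h(x_N,t)\le\frac{\log\gamma}{4\gamma}-\frac14\min\{t-1,2-t\}^2 .$$

Hence $\int_{(1,2]}e^{\gamma h_{x_N}}dP_0=O(\gamma^{-1/4})$. Since $\gamma\varepsilon_N=O_P(1)$, Markov's inequality shows that the corresponding sampled integral is $o_P(1)$. The sampled integral over $[0,1]$ converges in distribution to $\frac12\int_0^1e^{\mathbb G(2,t)}dt$. This is less than one with positive probability, because zero lies in the support of $\mathbb G$. Thus, with probability bounded away from zero, $x_N\in\mathcal F^N(\sqrt N)\subseteq\mathcal F^N(\gamma_N)$. This proves (13).
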